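\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\csltl}{\ensuremath{\textsf{csLTL}}}
\newcommand{\csltlE}{\ensuremath{\textsf{csLTL}_{\mathsf{E}}}}
\newcommand{\tccp}{\textit{tccp}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\CS}{\mathbf{C}}
\newcommand{\Hid}[1]{\dot{\exists}_{#1}\,}
\newcommand{\Ex}[1]{\mathsf{E}_{#1}\,}
\newcommand{\All}[1]{\mathsf{A}_{#1}\,}
\newcommand{\nxt}{\mathord{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\release}{\mathbin{\mathcal{R}}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\res}[2]{\langle #1,#2\rangle}

\title{Decision Procedures for LTL Formulas with Constraints and Hiding,
and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LTL Formulas with Constraints and Hiding}
\institute{}

\begin{document}
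\maketitle

\begin{abstract}
The logic \csltl{} describes timed concurrent constraint programs by means
of constraints, temporal operators and a quantifier that hides local
variables. Its existing tableau handles hiding only in restricted
positions. We study hiding in arbitrary positions, over increasing
sequences of stores.

For every effective constraint system, we decide satisfiability of all
formulas in which hiding occurs positively. We then give an algebraic
condition under which hiding can be eliminated from all formulas. For
systems of first-order constraints with equality, the condition is also
necessary. It yields a decision procedure for the whole logic over finite
domains, difference constraints, and Herbrand constraints with a finite
signature. Some condition is needed: over rational linear inequalities and
over Presburger arithmetic, satisfiability is $\Sigma^1_1$-hard.
\end{abstract}

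\section{Introduction}

In concurrent constraint programming \cite{Sar93}, agents communicate
through a store of partial information that can only grow. The language
\tccp{} \cite{BGM00} adds a discrete clock and tests for the absence of
information. Local variables are pervasive in such programs: a recursive
step over a stream, for instance, introduces one for the tail. In temporal
logics for \tccp{} they appear as a \emph{hiding} quantifier \cite{BGM04}.

Comini, Titolo and Villanueva \cite{CTV13} reduce the diagnosis of a
\tccp{} program to the validity of an implication $\psi\to\phi$ of the
logic \csltl. Here $\psi$ is computed from the program and $\phi$ is the
specification. They give a tableau for these implications, later refined
in \cite{CTV14}. In \cite{CTV13}, the specification contains no hiding,
and $\psi$ contains it only below conjunction, disjunction and next. The
soundness and completeness theorems there are worded for all formulas.
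However, the tableau has no rule for negated hiding, and its rule for
hiding is unsound below ``always'' (Example~\ref{ex:always}). The closest
other result is due to Valencia \cite{Val05}. It decides a fragment with
restricted negation of the logic of \textit{ntcc}, a language whose store
does not persist in time.

In this work we treat hiding in every position. Formulas are interpreted
on increasing sequences of stores. The quantifier of \cite{CTV13} requires
that nothing be known initially about the hidden variable. We also
consider the logic \csltlE{} in which this requirement is dropped. We
prove the following.
\begin{enumerate}
\item Over every effective constraint system, satisfiability is decidable
for formulas in which hiding occurs only positively, however it is nested
with temporal operators (Theorem~\ref{th:positive}). This covers the
negations of all the implications of \cite{CTV13}. In this generality one
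cannot allow even one negative occurrence (Proposition~\ref{prop:one}).
\item Hiding can be eliminated from \csltlE{} exactly when the constraint
system has \emph{finite residuals}. For \csltl{} one more finiteness
condition is used (Theorem~\ref{th:elim}). When these conditions hold
effectively, the whole logic is decidable (Theorem~\ref{th:full}).
\item For the standard systems in Table~\ref{tab}, all of which have
decidable entailment, we determine whether the whole logic is decidable.
For Herbrand constraints with a binary symbol, the cost of our procedure
is a tower of exponentials, and no elementary procedure exists.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Satisfiability of arbitrary formulas
(Theorems~\ref{th:instances}, \ref{th:herbrand} and \ref{th:undec}).}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Constraint system & \csltl & \csltlE\\ \hline
Finite domains & decidable & decidable\\
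Difference constraints $x-y\le k$ & decidable & decidable\\
Herbrand constraints, finite signature & decidable & decidable\\
Presburger arithmetic & $\Sigma^1_1$-hard & decidable\\
Conjunctions of non-strict linear inequalities over $\mathbb{Q}$
  & $\Sigma^1_1$-hard & $\Sigma^1_1$-hard\\ \hline
\end{tabular}
\end{table}

The method rests on monotonicity. A hidden trace can be replaced by a
least one, which is determined by the visible trace and by the instants at
which finitely many constraints become entailed. Quantification over
traces thus turns into quantification over instants.

\section{Stores and traces}\label{sec:stores}

A \emph{cylindric constraint system} $\CS$ is a complete algebraic lattice
with order $\preceq$, join $\otimes$, least element $\true$ and greatest
element $\false$. Entailment $\vdash$ is the converse of $\preceq$. We
call the elements \emph{stores}, and the compact elements \emph{finite
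constraints}. For each $x$ in a denumerable set $\Var$ there is a monotone
operator $\exists_x$, which preserves finiteness and satisfies
\[
\exists_x s\preceq s,\qquad
\exists_x(s\otimes\exists_x s')=\exists_x s\otimes\exists_x s'.
\]
Taking $s=\true$ shows that $\exists_x$ is idempotent.

A \emph{test} is an upward closed set of stores. For a finite constraint
$c$, let $\up c$ be the test $\{s\mid s\vdash c\}$. A finite union of such
tests is \emph{finitely generated}, and the constraints involved are its
\emph{generators}. The test $\kappa_x$ consists of the stores with
information about $x$ alone, that is, with
$\exists_{\Var\setminus\{x\}}s\ne\true$. Formally, $s\in\kappa_x$ if $s$
entails a finite $c\neq\true$ such that $\exists_y c=c$ for all $y\ne x$.
The system is \emph{effective} if, on finite constraints, $\otimes$ and
$\exists_x$ are computable, and entailment and membership in $\kappa_x$
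are decidable.

The usual systems arise as follows. Fix a structure, and a set of
first-order formulas that contains $\true$, $\false$ and the equalities
$x=y$. Assume that the set is closed under conjunction and existential
quantification, up to equivalence in the structure. These formulas, up to
equivalence, are the finite constraints, and entailment is implication in
the structure. A store is a nonempty set of finite constraints closed
under conjunction and entailment; we call its members its \emph{parts}.
The operations $\otimes$ and $\exists_x$ are computed part by part. We
call such a system \emph{concrete}. In it, $s\in\kappa_x$ iff some part of
$s$ excludes some value of $x$.

A \emph{trace} is a sequence of stores $r=r_0r_1\cdots$ with
$r_j\preceq r_{j+1}$. We write $r^i$ for the suffix $r_ir_{i+1}\cdots$,
and we order traces pointwise. A trace $w$ is an \emph{$x$-variant} of $r$
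if $\exists_x w_j=\exists_x r_j$ for all $j$. Every $x$-variant of $r^i$
extends to one of $r$, by putting
$\exists_x r_0\cdots\exists_x r_{i-1}$ in front of it.

In the notation of \cite{CTV13}, $r$ is the conditional trace whose $j$th
state is $(r_j,\emptyset)\rightarrowtail r_{j+1}$. It is
$x$-self-sufficient iff $r_0\notin\kappa_x$. All our results concern these
traces, on which the law $c\to\nxt c$ used by the tableau holds. We do not
consider stuttering states or negative conditions, except in
Remark~\ref{rem:cond}.

\begin{lemma}[least variant]\label{lem:least}
Let $r$ and $d$ be traces. There is an $x$-variant $w\succeq d$ of $r$ iff
$r_j\vdash\exists_x d_j$ for all $j$. In that case the least one is
$r[d]$, where $r[d]_j=\exists_x r_j\otimes d_j$.
\end{lemma}
\begin{proof}
If $w$ is such a variant, then
$\exists_x d_j\preceq\exists_x w_j=\exists_x r_j\preceq r_j$ and
$\exists_x r_j\otimes d_j\preceq w_j$. Conversely,
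$r_j\vdash\exists_x d_j$ gives $\exists_x r_j\vdash\exists_x d_j$. Hence
$\exists_x r[d]_j=\exists_x r_j\otimes\exists_x d_j=\exists_x r_j$. \qed
\end{proof}

\begin{definition}[residual]
For a variable $x$, a finite constraint $d$ and a test $P$, the
\emph{residual} is the test
\[
\res{x}{d}P=\{s\mid s\vdash\exists_x d\ \text{ and }\
\exists_x s\otimes d\in P\}.
\]
The system has \emph{finite residuals} if $\res{x}{d}\up c$ is finitely
generated for all $x$ and all finite $c,d$.
\end{definition}

The operator $\res{x}{d}$ commutes with unions. So, if the system has
finite residuals, it preserves finitely generated tests. In a concrete
system,
\begin{equation}\label{eq:rho}
s\in\res{x}{d}\up c\quad\text{iff}\quad
\text{some part of $s$ implies }\
\rho:=(\exists x\,d)\wedge\forall x\,(d\to c).
\end{equation}
Indeed, $(\exists x\,e)\wedge d$ implies $c$ iff $e$ implies
$\forall x\,(d\to c)$. The first-order formula $\rho$ need not be a
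constraint.

\section{The logic and its two hiding quantifiers}

\begin{definition}[formulas]
With $c$ a finite constraint and $x\in\Var$, formulas are given by
\[
\phi::=c\mid\neg\phi\mid\phi\wedge\phi\mid\nxt\phi\mid\phi\until\phi
\mid\Hid{x}\phi\mid\Ex{x}\phi .
\]
Negation and conjunction are classical, and
\begin{align*}
r&\models c &&\text{iff } r_0\vdash c,\\
r&\models\nxt\phi &&\text{iff } r^1\models\phi,\\
r&\models\phi\until\psi &&\text{iff, for some $i\ge0$, $r^i\models\psi$
  and $r^j\models\phi$ for all $j<i$,}\\
r&\models\Hid{x}\phi &&\text{iff $w\models\phi$ for some $x$-variant $w$
  of $r$ with $w_0\notin\kappa_x$,}\\
r&\models\Ex{x}\phi &&\text{iff $w\models\phi$ for some $x$-variant $w$
  of $r$.}
\end{align*}
The formulas without $\mathsf{E}$ form \csltl, and those without
$\dot\exists$ form \csltlE. A formula is \emph{positive} if each of its
hiding quantifiers lies below an even number of negations.
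\end{definition}

We use the standard abbreviations $\vee,\to,\leftrightarrow,\Diamond,\Box$.
We also write $\phi\release\psi$ for $\neg(\neg\phi\until\neg\psi)$ and
$\All{x}\phi$ for $\neg\Ex{x}\neg\phi$. The atom $\false$ is a constraint,
so it holds when the store is $\false$. A trace is \emph{consistent} if it
satisfies $\Box\neg\false$.

Inside proofs we allow tests as atoms, with $r\models P$ iff $r_0\in P$.
Then $\Hid{x}\phi$ is equivalent to $\Ex{x}(\neg\kappa_x\wedge\phi)$.
Lemma~\ref{lem:least}, applied to a constant trace $dd\cdots$, gives
\begin{equation}\label{eq:basic}
r\models\Ex{x}(d\wedge\neg P)\quad\text{iff}\quad
r_0\vdash\exists_x d\ \text{ and }\ r_0\notin\res{x}{d}P .
\end{equation}

\begin{example}\label{ex:always}
The formula $\Box\,\Hid{x}(\neg(x=1)\wedge\nxt(x=1))$ holds on the trace
that is constantly $\true$. At each instant, the witness starts with
$\true$ and continues with $x=1$. The tableau rule of \cite{CTV13} erases
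the quantifier, and this makes the formula unsatisfiable. Taking a fresh
name at every unfolding would give up the finite set of labels on which
termination rests. This formula is not among those for which that tableau
was designed.
\end{example}

In concrete systems, a delay of one instant lets $\dot\exists$ simulate
$\mathsf{E}$. A \emph{state formula} is one whose truth depends only on
the first store.

\begin{lemma}\label{lem:shift}
Let $\CS$ be concrete. Let $\phi$ be built from some state formulas by
means of $\neg,\wedge,\nxt,\until$ and $\mathsf{E}$. Obtain $\phi^\circ$
by replacing each of these state formulas $\sigma$ by $\nxt\sigma$, and
each $\mathsf{E}_x$ outside them by $\dot\exists_x$. For consistent $r$,
we have $r\models\phi^\circ$ iff $r^1\models\phi$. Hence
$\phi\wedge\Box\neg\false$ and $\phi^\circ\wedge\Box\neg\false$ are
equisatisfiable.
\end{lemma}
\begin{proof}
We use induction on $\phi$; only hiding needs an argument. Variants of a
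consistent trace are consistent. If $w$ is an $x$-variant of $r$, then
$w^1$ is one of $r^1$. Conversely, an $x$-variant of $r^1$ extends to one
of $r$ that starts with $\exists_x r_0$. This store is not in $\kappa_x$,
since $r_0\ne\false$. For the last claim, note that every consistent $r$
is the first proper suffix of the consistent trace $r_0r_0r_1\cdots$. \qed
\end{proof}

\section{A decision procedure for formulas with hiding}\label{sec:decision}

We translate a formula into a first-order sentence about
$(\mathbb{N},<)$. We first give the translation rules, then the algorithm,
and then its correctness and scope.

\subsection{Basic rules of the translation}

Regard every test $P$ as a unary predicate symbol. A trace $r$ interprets
it in $(\mathbb{N},<)$ as $\{j\mid r_j\in P\}$. For a finite set $A$ of
finite constraints, let $r|A$ be the trace with
$(r|A)_j=\bigotimes\{a\in A\mid r_j\vdash a\}$.

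\begin{definition}[description and support]
A first-order formula $F(i)$ over $<$ and tests \emph{describes} $\phi$
if, for all $r$ and $i$, we have $r^i\models\phi$ iff $F(i)$ holds under
$r$. A finite set $A$ of finite constraints \emph{supports} $\phi$ if, for
all traces $r$ and $u$,
\[
r\models\phi\ \text{ and }\ r|A\preceq u\preceq r
\quad\text{imply}\quad u\models\phi .
\]
\end{definition}

Descriptions of atoms and connectives are standard. The atoms $c$ and $P$
are described by $(\up c)(i)$ and $P(i)$. If $F$ and $G$ describe $\phi$
and $\psi$, then $\neg\phi$, $\phi\wedge\psi$, $\nxt\phi$ and
$\phi\until\psi$ are described by $\neg F(i)$, $F(i)\wedge G(i)$, $F(i+1)$
and $\exists j\ge i\,(G(j)\wedge\forall k\,(i\le k<j\to F(k)))$.

\begin{lemma}\label{lem:support}
\begin{enumerate}
\item The set $\{c\}$ supports $c$, and $\emptyset$ supports $\neg P$ for
every test $P$.
\item If $A$ supports $\phi$ and $B$ supports $\psi$, then $A\cup B$
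supports $\phi\wedge\psi$, $\phi\vee\psi$, $\nxt\phi$, $\phi\until\psi$
and $\phi\release\psi$.
\item If $F$ describes $\phi$ and every test in $F$ is generated by a
subset of $A$, then $A$ supports $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point 1 is immediate, as tests are upward closed. For point 2, a superset
of a support is a support, the relation $r|A\preceq u\preceq r$ passes to
suffixes, and the five connectives are monotone. For point 3, this
relation implies that $u_j$ and $r_j$ entail the same members of $A$. So
$u$ and $r$ interpret the tests of $F$ in the same way. \qed
\end{proof}

A set $B\subseteq A$ and instants $(t_a)_{a\in B}$ determine the trace $d$
with
\[
d_j=\bigotimes\{a\in B\mid t_a\le j\}.
\]
We call such a trace an \emph{$A$-schedule}. Since traces increase, every
$r|A$ is an $A$-schedule. For $D\subseteq B$ put
\[
c_D=\bigotimes D,\qquad
\chi_{B,D}(j)=\bigwedge_{a\in D}t_a\le j\ \wedge
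\bigwedge_{a\in B\setminus D}j<t_a ,
\]
where the $t_a$ are now fresh first-order variables. For each $j$, exactly
one $\chi_{B,D}(j)$ holds, and for that $D$ we have $d_j=c_D$.

\begin{lemma}[rule for hiding]\label{lem:hiding}
Let $F$ describe $\phi$ and let $A$ support $\phi$. For $B\subseteq A$,
obtain $F_B$ from $F$ by replacing every atom $P(j)$ by
\[
\bigvee_{D\subseteq B}\bigl(\chi_{B,D}(j)\wedge(\res{x}{c_D}P)(j)\bigr).
\]
Then $\Ex{x}\phi$ is supported by $A'=\{\exists_x c_D\mid D\subseteq A\}$
and is described by
\[
F'(i)=\bigvee_{B\subseteq A}\exists (t_a)_{a\in B}\Bigl(F_B(i)\wedge
\forall j\bigvee_{D\subseteq B}
\bigl(\chi_{B,D}(j)\wedge(\up\exists_x c_D)(j)\bigr)\Bigr).
\]
Moreover, if $r\models\Ex{x}\phi$, there is a witness of the form $r[d]$
with $d$ an $A$-schedule.
\end{lemma}
\begin{proof}
Fix $r$, and let $d$ be the schedule given by $B$ and $(t_a)$. The second
conjunct of $F'$ says that $r_j\vdash\exists_x d_j$ for all $j$. When it
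holds, $r[d]$ is an $x$-variant of $r$, and $r[d]_j\in P$ iff
$r_j\in\res{x}{d_j}P$. Then $F_B(i)$ holds under $r$ iff $F(i)$ holds
under $r[d]$, that is, iff $r[d]^i\models\phi$. Thus $F'(i)$ implies
$r^i\models\Ex{x}\phi$.

Conversely, let $r^i\models\Ex{x}\phi$. Extend a witness to an $x$-variant
$w$ of $r$, so that $w^i\models\phi$, and put $d=w|A$. By
Lemma~\ref{lem:least}, $r_j\vdash\exists_x d_j$ for all $j$, and
$w|A\preceq r[d]\preceq w$. As $A$ supports $\phi$, we get
$r[d]^i\models\phi$. So $F'(i)$ holds. The case $i=0$ gives the last
claim.

Finally, take $w$ and $d$ as above with $i=0$, and let
$r|A'\preceq u\preceq r$. Each $\exists_x d_j$ belongs to $A'$ and is
entailed by $r_j$, so it is entailed by $u_j$. Hence $u[d]$ is an
$x$-variant of $u$, and
$w|A\preceq u[d]\preceq r[d]\preceq w$. Therefore $u[d]\models\phi$ and
$u\models\Ex{x}\phi$. \qed
\end{proof}

\subsection{A systematic construction}

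The rule for hiding needs a support, and a support of $\phi$ need not
support $\neg\phi$. The algorithm has two ways of dealing with this.

\begin{definition}\label{def:alg}
Given $\phi$, replace each $\Hid{x}\psi$ by
$\Ex{x}(\neg\kappa_x\wedge\psi)$. Then compute a description and a support
of every subformula, from the atoms upwards, in one of two modes.
\begin{description}
\item[Positive mode.] This applies if $\phi$ is positive. First push the
negations to the atoms, using $\vee$ and $\release$. Supports are given by
points 1 and 2 of Lemma~\ref{lem:support} and by Lemma~\ref{lem:hiding}.
Tests are kept as expressions.
\item[General mode.] This applies if $\CS$ has finite residuals and the
tests $\kappa_x$ that occur are finitely generated. Every test is kept as
a finite list of generators. Supports are given by point 3 of
Lemma~\ref{lem:support}.
\end{description}
Let $F$ and $A$ be the description and the support obtained for $\phi$.
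For $B\subseteq A$, obtain $F^B$ from $F$ by replacing every atom $P(j)$
by $\bigvee\{\chi_{B,D}(j)\mid D\subseteq B,\ c_D\in P\}$. Answer
``satisfiable'' iff
\begin{equation}\label{eq:final}
(\mathbb{N},<)\models\bigvee_{B\subseteq A}\exists(t_a)_{a\in B}\,F^B(0).
\end{equation}
\end{definition}

The general mode is well defined, because the only tests that
Lemma~\ref{lem:hiding} introduces are tests $\up c$ and residuals of
earlier tests.

\subsection{Soundness and completeness}

\begin{lemma}\label{lem:correct}
In either mode, $\phi$ is satisfiable iff it is satisfied by an
$A$-schedule, iff \eqref{eq:final} holds.
\end{lemma}
\begin{proof}
If $r\models\phi$, then $r|A\models\phi$, because $A$ supports $\phi$.
Since $F$ describes $\phi$, the formula $F^B(0)$ says that the schedule
given by $B$ and $(t_a)$ satisfies $\phi$. \qed
\end{proof}

\begin{theorem}[positive formulas]\label{th:positive}
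Over every effective constraint system, satisfiability of positive
formulas is decidable. Every satisfiable positive formula has an
eventually constant model made of finite constraints.
\end{theorem}
\begin{proof}
Use the positive mode. Every test is obtained from some $\up c$ or
$\kappa_x$ by taking residuals. If membership of finite constraints in $P$
is decidable, then so is their membership in $\res{x}{d}P$. Hence the
sentence in \eqref{eq:final} can be computed. The first-order theory of
$(\mathbb{N},<)$ is decidable, even in elementary time \cite{FR79}, so
Lemma~\ref{lem:correct} gives both claims. \qed
\end{proof}

\begin{remark}\label{rem:cond}
For positive \csltl{} formulas, satisfiability is unchanged if models and
witnesses range over all infinite conditional traces without stuttering
whose positive conditions increase. Map such a trace to its sequence of
positive conditions, and map back as in Section~\ref{sec:stores}. Both
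maps preserve suffixes, atoms, negated atoms, $x$-variants and
$x$-self-sufficiency. By induction they preserve positive formulas.
\end{remark}

We turn to arbitrary formulas. We use Kamp's theorem in the following form
\cite{Kam68,GPSS80}. From a first-order formula $F(i)$ over $<$ and unary
predicates, one can compute a formula with $\nxt$ and $\until$ that holds
at the start of an infinite word exactly when $F(0)$ does. A logic
\emph{eliminates hiding} if each of its formulas has the same models as
some formula without hiding.

\begin{theorem}[elimination of hiding]\label{th:elim}
Let $\CS$ be a cylindric constraint system.
\begin{enumerate}
\item \csltlE{} eliminates hiding iff $\CS$ has finite residuals.
\item If $\CS$ has finite residuals and every $\kappa_x$ is finitely
generated, then \csltl{} eliminates hiding. For concrete $\CS$, the
converse holds too.
\end{enumerate}
\end{theorem}
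\begin{proof}
Under the stated conditions, the general mode yields a description whose
tests are finitely generated. Apply Kamp's theorem, and replace every test
by the disjunction of its generators.

For the converses, suppose that a test $P$ is \emph{defined} by a formula
$\sigma$ without hiding, in the sense that $s\in P$ iff the constant trace
$ss\cdots$ satisfies $\sigma$. Let $A$ be the set of atoms of $\sigma$.
For $s\in P$, put $D=\{a\in A\mid s\vdash a\}$. Then $c_D\preceq s$, and
$c_D$ entails the same atoms as $s$, so $c_D\in P$. Thus $P$ is generated
by those $c_D$, $D\subseteq A$, that belong to it. It therefore suffices
to define each relevant test by a formula of the logic.

In \csltlE, the test $\res{x}{d}\up c$ is defined by
$(\exists_x d)\wedge\neg\Ex{x}(d\wedge\neg c)$, by \eqref{eq:basic}. In
\csltl{} over a concrete system, it is defined by
$(\exists_x d)\wedge\neg\Hid{x}\nxt(d\wedge\neg c)$. For $s\ne\false$ this
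follows from Lemma~\ref{lem:shift}. The store $\false$ belongs to the
test, and its constant trace satisfies the formula because
$\false\in\kappa_x$. Lastly, let $x\ne y$. Then
$\exists_x s\otimes(x=y)\in\kappa_x$ iff $s\in\kappa_y$. So, by
\eqref{eq:basic}, $\kappa_y$ is defined by $\neg\Hid{x}(x=y)$. \qed
\end{proof}

\begin{theorem}[the whole logic]\label{th:full}
Let $\CS$ be effective, with finite residuals whose generators can be
computed. Then satisfiability and validity of \csltlE{} are decidable, and
hiding can be eliminated effectively. The same holds for \csltl{} if, in
addition, a finite set of generators of $\kappa_x$ can be computed from
$x$.
\end{theorem}
\begin{proof}
Every step of the general mode is computable, and so is the translation in
Theorem~\ref{th:elim}. Lemma~\ref{lem:correct} decides satisfiability, and
both logics are closed under negation. \qed
\end{proof}

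In particular, over such systems the implications arising in diagnosis can
be decided for arbitrary specifications.

\subsection{Application of the procedure}

The \emph{first-order system} of a structure $M$ is the concrete system of
all first-order formulas. Finite domains are the case of a finite $M$, and
Presburger arithmetic is the case $M=(\mathbb{Z},+,<,0,1)$. The system of
\emph{difference constraints} consists of the conjunctions of inequalities
$x-y\le k$ over $\mathbb{Z}$. It is concrete and effective by
Fourier--Motzkin elimination.

\begin{theorem}\label{th:instances}
\begin{enumerate}
\item Over the first-order system of a structure $M$ with decidable
theory, \csltlE{} is decidable. So is \csltl, if only finitely many
subsets of $M$ are definable without parameters.
\item Over difference constraints, both logics are decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
We check the hypotheses of Theorem~\ref{th:full}. In point 1, the formula
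$\rho$ of \eqref{eq:rho} is a constraint, so it generates the residual.
The test $\kappa_x$ is generated by the formulas in $x$ that define proper
subsets of $M$.

In point 2, solution sets are closed under adding the same integer to all
variables, so $\kappa_x=\up\false$. They are also closed under pointwise
maximum. Residuals commute with intersections, and
$\up a\cap\up b=\up(a\otimes b)$. So we may assume that $c$ is a single
inequality. If $c$ does not depend on $x$, then $\rho$ is the constraint
$\exists_x d\otimes c$.

Let $c$ be $x-y\le k$ with $y\ne x$. Let $x-y_l\le k_l$, for
$1\le l\le m$ and $y_l\neq x$, be the upper bounds on $x$ in $d$. When
$\exists x\,d$ holds, the values of $x$ allowed by $d$ form an interval
with upper end $\min_l(y_l+k_l)$, which is $+\infty$ if $m=0$. Hence
$\rho$ is equivalent to $(\exists x\,d)\wedge\bigvee_l c_l$, where $c_l$
is $y_l-y\le k-k_l$.

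A satisfiable constraint that implies $\bigvee_l c_l$ implies some $c_l$.
Otherwise, choose for each $l$ a solution that violates $c_l$, and
translate it so that $y=0$. The pointwise maximum of these solutions
violates every $c_l$, a contradiction. So the residual is generated by
$\false$ and the constraints $\exists_x d\otimes c_l$. The case
$y-x\le k$ follows by changing the sign of all variables. \qed
\end{proof}

\begin{example}\label{ex:min}
Over difference constraints, the formula
$\Ex{x}(x\le y_1\wedge x\le y_2\wedge\neg(x\le z))$ is equivalent to
$\neg(y_1\le z)\wedge\neg(y_2\le z)$. This fails if arbitrary linear
inequalities are allowed in stores. The store $y_1+y_2\le 2z$ satisfies
the second formula, but not the first.
\end{example}

\section{Streams and Herbrand constraints}

Streams are terms built with a list constructor. Fix a finite signature
$\Sigma$. Let $T$ be the algebra of finite terms over $\Sigma$ and a
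denumerable set $G$ of further constants, which may not occur in
constraints. The \emph{Herbrand system} is the concrete system of $\false$
and the existentially quantified conjunctions of $\Sigma$-equations,
interpreted in $T$. By unification, the solutions of a satisfiable
constraint are the instances of a computable tuple of $\Sigma$-terms,
whose variables we call \emph{parameters}. Entailment is the usual
instance ordering of such tuples, and the system is effective.

\begin{lemma}\label{lem:herbrand}
In the Herbrand system, $\res{x}{d}\up c$ is either
$\up\exists_x(d\otimes c)$ or $\up\false$, and unification decides which.
\end{lemma}
\begin{proof}
We show that $\rho$ is equivalent to one of the two constraints. This is
clear if $d$ is unsatisfiable. Otherwise, let $\bar y$ list the free
variables of $c$ and $d$ other than $x$. Write the solutions of $d$ as
$\bar y=\bar t(\bar u)$, $x=t_0(\bar u,\bar v)$, where $\bar u$ are the
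parameters that occur in $\bar t$ and $\bar v$ are the others. The value
of $\bar t(\bar u)$ determines that of $\bar u$. So, with
$e(\bar u,\bar v)=c(\bar t(\bar u),t_0(\bar u,\bar v))$,
\begin{align*}
\rho&\iff\exists\bar u\,(\bar y=\bar t(\bar u)\wedge\forall\bar v\,e),\\
\exists_x(d\otimes c)&\iff
\exists\bar u\,(\bar y=\bar t(\bar u)\wedge\exists\bar v\,e).
\end{align*}
If $e$ is unsatisfiable, so is $\rho$. Otherwise, let the solutions
$(\bar u,\bar v)$ of $e$ be the instances of $(\bar p,\bar q)$. Suppose
that $\bar q$ consists of distinct parameters, none of which occurs in
$\bar p$. Then $e$ does not depend on $\bar v$, and the two displayed
formulas agree. In every other case, $e$ fails whenever $\bar v$ consists
of distinct elements of $G$ that do not occur in $\bar u$. Then $\rho$ is
unsatisfiable. \qed
\end{proof}

\begin{theorem}\label{th:herbrand}
Over the Herbrand system of a finite signature, both logics eliminate
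hiding. Satisfiability of a formula of length $n$ is decidable in time
bounded by a tower of exponentials of height $O(n)$. If the signature has
a binary symbol, neither logic is decidable in elementary time.
\end{theorem}
\begin{proof}
The test $\kappa_x$ is generated by $\false$ and the constraints
$\exists\bar z\,(x=f(\bar z))$ for $f\in\Sigma$. So
Theorem~\ref{th:full} applies. Suppose that a description has size $N$,
generators included. By Lemmas~\ref{lem:hiding} and \ref{lem:herbrand},
one hiding step yields size $2^{O(N)}$ and takes time elementary in $N$.
The other connectives increase the total size only linearly. Building and
deciding \eqref{eq:final} is elementary in the final size. This proves the
upper bound.

For the lower bound we use a theorem of Ferrante and Rackoff \cite{FR79}:
the first-order theory of an infinite set with an injective binary
operation is never elementary recursive. It applies to $T$. Let $\alpha$
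be a first-order sentence over $\Sigma$, with variables in a finite set
$V$. For a subformula $\beta$, let $\beta'$ be the result of replacing
each $\exists x$ by $\mathsf{E}_x$.

For $\theta\colon V\to T$, let $s_\theta$ be the constraint
$\bigwedge_{y\in V}y=\theta(y)$, with the elements of $G$ turned into
existentially quantified variables. Every satisfiable constraint with free
variables in $V$ has this form. Moreover,
$\exists_x s_\eta=\exists_x s_\theta$ iff $\eta$ and $\theta$ agree
outside $x$ up to a permutation of $G$. Such a permutation induces an
automorphism of $T$. We claim that
\[
\text{if } r_0=s_\theta,\quad\text{then}\quad
r\models\beta'\ \text{ iff }\ T\models\beta[\theta].
\]
This is clear for equations and is preserved by Boolean connectives.
Consider $\exists x\,\beta$. Suppose that $T\models\beta[\eta]$, where
$\eta$ agrees with $\theta$ outside $x$. By Lemma~\ref{lem:least}, the
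stores $\exists_x r_j\otimes s_\eta$ form an $x$-variant of $r$. It starts
with $s_\eta$, so it satisfies $\beta'$.

Conversely, let $r\models\Ex{x}\beta'$. The supports computed in the
general mode have their free variables in $V$, by
Lemma~\ref{lem:herbrand}. So Lemma~\ref{lem:hiding} provides a witness
that starts with some $s_\eta$ such that
$\exists_x s_\eta=\exists_x s_\theta$. By induction
$T\models\beta[\eta]$, and an automorphism gives
$T\models(\exists x\,\beta)[\theta]$. This proves the claim.

By Lemma~\ref{lem:correct}, if $\alpha'\wedge\Box\neg\false$ is
satisfiable, it has a model that starts with some $s_\theta$. Hence it is
satisfiable iff $T\models\alpha$. Lemma~\ref{lem:shift} carries this
reduction over to \csltl. \qed
\end{proof}

\section{When no decision procedure exists}

We first show that the positivity assumption of Theorem~\ref{th:positive}
cannot be relaxed for all effective systems at once.

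\begin{proposition}\label{prop:one}
There is an effective concrete system over which validity of
$\psi\to\Hid{x}\phi$, with $\psi$ and $\phi$ free of hiding, is
undecidable. The same holds with $\mathsf{E}_x$ in place of
$\dot\exists_x$.
\end{proposition}
\begin{proof}
For $n,k\in\mathbb{N}$, define relations on $\mathbb{Z}$ as follows. Let
$R_n(x,y)$ mean that $x\ge0$ or $y=n$. Let $H_{n,k}(y)$ mean $y=n$ if the
$n$th Turing machine halts within $k$ steps, and let it be always true
otherwise. The constraints are $\false$ and the existentially quantified
conjunctions of these atoms and of equalities between variables. They
translate computably into Presburger arithmetic, so the system is
effective.

By \eqref{eq:rho} and \eqref{eq:basic}, the formula
$\Box\neg\false\wedge\neg\Ex{x}\neg R_n(x,y)$ is satisfiable iff some
satisfiable constraint implies $y=n$. If machine $n$ halts, some
$H_{n,k}(y)$ does so. Suppose that it does not halt, and take a
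satisfiable conjunction of atoms. Its equalities and $H$-atoms force some
variables to take values in $\mathbb{N}\setminus\{n\}$. Give all other
variables the value $n+1$. All $R$-atoms then hold, so this is a solution
with $y\ne n$. Thus the formula is satisfiable iff machine $n$ halts.
Lemma~\ref{lem:shift} gives the version with $\dot\exists_x$. \qed
\end{proof}

Natural systems can be much worse. Let $\mathbf{Lin}$ consist of the
conjunctions of non-strict linear inequalities with rational coefficients,
interpreted in $\mathbb{Q}$. It is concrete and effective by
Fourier--Motzkin elimination. The effect seen in Example~\ref{ex:min} lets
a hidden variable carry a number from one instant to the next.

\begin{theorem}\label{th:undec}
Satisfiability is $\Sigma^1_1$-hard for \csltl{} and \csltlE{} over
$\mathbf{Lin}$, and for \csltl{} over Presburger arithmetic. This holds
already when hiding is nested to depth two. In particular, the valid
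formulas of these logics are not recursively enumerable.
\end{theorem}
\begin{proof}
We use five \emph{registers} $u_0,u_1,v_1,u_2,v_2$. A trace will assign to
each register $u$ and instant $t$ a set $L_t(u)$ of positive rationals. In
each system we construct a formula $\mathit{ok}$, which implies
$\neg\false$, and formulas with the following meaning on traces that
satisfy $\Box\mathit{ok}$:
\begin{itemize}
\item $\mathit{init}(u)$ implies that $L_0(u)$ is nonempty and bounded;
\item $\mathit{grow}_k(u)$ holds at $t$ iff $L_{t+1}(u)=2^kL_t(u)$, for
$k\in\mathbb{N}$;
\item $\mathit{zero}_j$ holds at $t$ iff $L_t(u_j)=L_t(v_j)$, for $j=1,2$.
\end{itemize}

\emph{Linear inequalities.} Take variables $y_0,y_1,y_2$, and let
$u_j=y_j$ and $v_j=-y_j$. Put
\begin{align*}
L_t(u)&=\{\lambda\in\mathbb{Q}_{>0}\mid r_t\vdash\lambda u\le1\},\\
\mathit{ok}&=\textstyle\bigwedge_{j}
  \bigl(\neg(y_j\le0)\wedge\neg(y_j\ge0)\bigr),\\
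\mathit{init}(u)&=(u\le1)\wedge\neg(2u\le1).
\end{align*}
For linear terms $p,q$ without $z$, let
\[
\mathit{or}(p,q)=\neg\Ex{z}\bigl(z\le p\wedge z\le q\wedge\neg(z\le0)\bigr).
\]
By \eqref{eq:rho} and \eqref{eq:basic}, this holds iff some part of the
current store implies $p\le0\vee q\le0$. So
$\mathit{mul}(y,x)=\mathit{or}(y,-x)\wedge\mathit{or}(-y,x)$ holds iff
some part implies $xy\ge0$.

Suppose that the store entails neither $y\le0$ nor $y\ge0$. We claim that
$\mathit{mul}(y,x)$ holds iff the store entails $x=\lambda y$ for some
rational $\lambda\ge0$. One direction is clear. For the other, project a
part that implies $xy\ge0$ to the $(y,x)$-plane. We get a convex set with
points on both sides of the line $y=0$. A segment that joins two points on
opposite sides must cross this line at the origin, since otherwise it
contains a point with $xy<0$. Hence all points with $y\ne0$ have the same
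ratio $\lambda=x/y\ge0$. A point with $y=0$ has $x=0$, as one sees from
its midpoint with a point where $y>0$. This proves the claim.

For a register $u=\varepsilon y$, where $\varepsilon=\pm1$, define
\begin{align*}
\mathit{grow}_k(u)&=\All{x}\bigl(\mathit{mul}(y,x)\to
  (\varepsilon x\le1\leftrightarrow\nxt(2^k\varepsilon x\le1))\bigr),\\
\mathit{zero}_j&=\All{x}\bigl(\mathit{mul}(y_j,x)\to
  (x\le1\leftrightarrow -x\le1)\bigr).
\end{align*}
At each instant, an $x$-variant of $r^t$ entails the same constraints
without $x$ as $r^t$ does. If it satisfies $\mathit{mul}(y,x)$, then by
the claim it entails some fixed equation $x=\lambda y$ at all instants.
Every rational $\lambda\ge0$ arises in this way, by
Lemma~\ref{lem:least}. For $\lambda=0$ both equivalences are true. So
$\mathit{grow}_k(u)$ says that, for all $\lambda>0$, we have
$\lambda\in L_t(u)$ iff $2^k\lambda\in L_{t+1}(u)$. In the same way,
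$\mathit{zero}_j$ says that $L_t(u_j)=L_t(v_j)$.

\emph{Presburger arithmetic.} The registers are five distinct variables.
Put $L_t(u)=\{2^m\mid m\in\mathbb{Z},\ r_t\vdash u\ge m\}$,
$\mathit{ok}=\neg\false$ and
$\mathit{init}(u)=(u\ge0)\wedge\neg(u\ge1)$. Let
$\mathit{const}(x)=\neg\Hid{z}(z\ne x)$, where $z\neq x$ is a constraint.
By \eqref{eq:basic}, it holds iff
$\exists_z r_0\otimes(z\ne x)\in\kappa_z$. This store excludes the value
$m$ of $z$ exactly when $r_0\vdash x=m$. So $\mathit{const}(x)$ is a state
formula, which says that $r_0\vdash x=m$ for some integer $m$. The
argument above, with $x=m$ in place of $x=\lambda y$, shows that we can
take
\begin{align*}
\mathit{grow}_k(u)&=\All{x}\bigl(\mathit{const}(x)\to
  (u\ge x\leftrightarrow\nxt(u\ge x+k))\bigr),\\
\mathit{zero}_j&=\All{x}\bigl(\mathit{const}(x)\to
  (u_j\ge x\leftrightarrow v_j\ge x)\bigr).
\end{align*}

\emph{The reduction.} Consider a nondeterministic two-counter machine
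whose states are natural numbers. A transition $\tau=(p,Z,a_1,a_2,q)$
applies in state $p$ when $Z\subseteq\{1,2\}$ is the set of counters that
are zero. It adds $a_j\in\{-1,0,1\}$ to counter $j$, with $a_j\ge0$ for
$j\in Z$, and moves to state $q$. It is $\Sigma^1_1$-hard to decide
whether some run from state $0$ with zero counters visits state $0$
infinitely often \cite{AH94}. Define
\begin{align*}
\mathit{step}_\tau={}&\mathit{grow}_p(u_0)\wedge\nxt\mathit{grow}_q(u_0)
 \wedge\bigwedge_{j\in Z}\mathit{zero}_j
 \wedge\bigwedge_{j\notin Z}\neg\mathit{zero}_j\\
&\wedge\bigwedge_{j=1,2}
 \bigl(\mathit{grow}_{1+a_j}(u_j)\wedge\mathit{grow}_1(v_j)\bigr),\\
\Phi={}&\Box\mathit{ok}\wedge\bigwedge_u\mathit{init}(u)
 \wedge\mathit{zero}_1\wedge\mathit{zero}_2\wedge\mathit{grow}_0(u_0)\\
&\wedge\Box\bigvee_\tau\mathit{step}_\tau
 \wedge\Box\Diamond\,\mathit{grow}_0(u_0).
\end{align*}

Let $r\models\Phi$, and choose at each instant a transition $\tau$ such
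that $\mathit{step}_\tau$ holds. Each step multiplies every $L_t(u)$ by a
power of two, so these sets stay nonempty and bounded. Comparing suprema,
there are therefore unique integers $p_t$ and $n_j(t)$ with
\[
L_{t+1}(u_0)=2^{p_t}L_t(u_0),\qquad L_t(u_j)=2^{n_j(t)}L_t(v_j).
\]
We have $p_0=n_1(0)=n_2(0)=0$. The transition chosen at $t$ leads from
$p_t$ to $p_{t+1}$, its set $Z$ is $\{j\mid n_j(t)=0\}$, and
$n_j(t+1)=n_j(t)+a_j$. So these numbers form a run, and $p_t=0$ infinitely
often.

Conversely, take such a run. Put $e_0(u)=0$ for every register. If the
transition at $t$ is $(p,Z,a_1,a_2,q)$, obtain $e_{t+1}$ from $e_t$ by
adding $p$ at $u_0$, $1+a_j$ at $u_j$, and $1$ at $v_j$. Let $r_t$ be
$\bigwedge_u u\le2^{-e_t(u)}$ in $\mathbf{Lin}$, and
$\bigwedge_u u\ge e_t(u)$ in Presburger arithmetic. This is a trace. It
satisfies $\Box\mathit{ok}$ and every $\mathit{init}(u)$. All the sets
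$L_0(u)$ coincide, and $L_t(u)=2^{e_t(u)}L_0(u)$. Hence $r\models\Phi$.

Over $\mathbf{Lin}$, the formula $\Phi$ belongs to \csltlE. In both
systems, Lemma~\ref{lem:shift} turns $\Phi$ into an equisatisfiable
\csltl{} formula with the same depth of hiding. In the Presburger case,
$\mathit{const}(x)$ is treated there as a state formula. \qed
\end{proof}

\section{Conclusions and Future Work}

Over increasing sequences of stores, positive hiding is decidable for
every effective constraint system. Unrestricted hiding is decidable for
several standard systems, Herbrand constraints among them, and undecidable
for others. So no decision procedure for all of \csltl{} can rely on the
effectiveness of the constraint system alone.

Several ingredients have precedents. Valencia \cite{Val05} reduces
infinitely many stores to finitely many relevant constraints, and our
supports play a similar role. Without temporal operators, \csltlE{} over
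first-order constraints is closely related to team logic with Boolean
negation \cite{Gal16}. That logic collapses to Boolean combinations of
first-order formulas \cite{Luc18}, and Theorem~\ref{th:elim} is a temporal
counterpart for general constraint systems. Residuals are a guarded form
of the weakest explanations studied in constraint abduction \cite{Mah06}.
The use of fresh constants in Lemma~\ref{lem:herbrand} is familiar from
quantifier elimination for term algebras \cite{Mah88}. Encoding counters
by freezing a value is standard \cite{AH94,DLN07}. The point of
Theorem~\ref{th:undec} is that hiding alone can freeze one.

Three questions are left open. We have not treated stuttering states, or
negated hiding on general conditional traces. We have not treated the
non-monotonic atoms of \cite{CTV13} that refer to the last value of a
stream. Finally, the exact complexity over finite domains and over
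difference constraints remains to be determined.

\end{document}
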